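\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}

\title{Lee--Yang variables dominate their zero bias transform\\ in the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a symmetric sub-Gaussian random variable whose moment generating function has only imaginary zeros dominates its zero bias transform in the convex order. This class contains the magnetization of every finite Ising ferromagnet in zero field, at any temperature, and the centered Wilcoxon statistic. For these variables we deduce that each tail probability is at most $e^2/2$ times that of the Gaussian with the same variance. We also obtain a reverse Chernoff inequality and a fourth moment theorem of optimal order in the quadratic Wasserstein distance. Finally, for Ising ferromagnets in zero field, we prove a multivariate domination and an invariance principle for functions with bounded fourth derivatives.
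\end{abstract}

\section{Introduction}

Stein's method compares a random variable with a Gaussian by measuring the failure of Gaussian integration by parts. Goldstein and Reinert \cite{GR} encoded this failure in a second distribution.

\begin{defi}
Let $X$ be centered with variance $\sigma^2\in(0,\infty)$. Its zero bias transform is the variable $X^*$ whose law is determined by
\begin{equation}\label{zb}
\E[Xf(X)]=\sigma^2\,\E f'(X^*),
\end{equation}
where $f$ runs over the absolutely continuous functions for which both sides exist.
\end{defi}

The variable $X^*$ has density $t\mapsto\sigma^{-2}\E[X\mathbf 1_{X>t}]$. It is symmetric when $X$ is, and it has the law of $X$ exactly when $X$ is Gaussian. Throughout, $N$ is a standard Gaussian variable and $\varphi$ is its density.

\paragraph{On domination of the transform}
Goldstein and I\c{s}lak \cite{GI} derived concentration inequalities from couplings with $X^*\le X+c$. Arenas-Velilla and Joly \cite{AJ} proposed to use stochastic orders in place of couplings. They write $X^*\le_{\sigma,k}X$ if $\sigma^2\E g(X^*)\le k^2\E g(X)$ for all positive increasing $g$. They show that this gives a sub-Gaussian right tail, and that it holds for strongly log-concave laws \cite[Theorem 4]{AJ}. They also give a condition on the densities of $X$ and $X^*$ which implies
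\begin{equation}\label{goal}
X^*\cx X,
\end{equation}
meaning that $\E g(X^*)\le \E g(X)$ for all convex $g$ \cite[Corollary 2]{AJ}. The relation \eqref{goal} is also used as a hypothesis for variance bounds in \cite{DGLS}.

It is easy to check \eqref{goal} for a sum of independent signs, since the transform replaces one sign by a uniform variable. The difficulty is to establish it under strong dependence, without log-concavity or a useful bounded coupling. We do this for the following class, introduced by Newman \cite{N75} under the name type $\mathcal L$.

\paragraph{On Lee--Yang variables}

\begin{defi}
A nonconstant symmetric random variable $X$ is a Lee--Yang variable if $\E e^{cX^2}<\infty$ for some $c>0$ and $M(z)=\E e^{zX}$ has no zero with $\re z\neq0$.
\end{defi}

The basic example is the magnetization of a ferromagnet in zero field \cite{LY,N74}. Others are given in Section \ref{sec:ex}. We need one known fact, a consequence of Hadamard's factorization \cite[Proposition 2]{N75}.

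\begin{prop}\label{prop:had}
For a Lee--Yang variable, $M(z)=e^{bz^2}\prod_j(1+z^2/t_j^2)$ with $b\ge0$, $t_j>0$ and $\sum_j t_j^{-2}<\infty$. In particular, the meromorphic function
\[
m(z)=\frac{M'(z)}{M(z)}=2bz+\sum_j\Big(\frac1{z-it_j}+\frac1{z+it_j}\Big)
\]
is odd, and $\re m(z)>0$ when $\re z>0$.
\end{prop}

Newman deduced that $M(\lambda)\le e^{\sigma^2\lambda^2/2}$ for real $\lambda$, and that the even moments of $X$ are at most those of $\sigma N$. Havrilla, Nayar and Tkocz \cite{HNT} compared any two even moments. They also treated real exponents $p\ge3$ when the Gaussian factor of $M$ is large enough. Bobkov, Chistyakov and G\"otze \cite{BCG} extended the bound on $M$ to zeros in a sector. The even moment and exponential bounds can be read from the product formula. In contrast, \eqref{goal} concerns truncated moments at every level, and our proof uses the positivity of the law as well as the zeros.

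\paragraph{On Gaussian tails and normal approximation}
Newman's bound gives $\Pp(X\ge\sigma x)\le e^{-x^2/2}$ for $x>0$, which exceeds the Gaussian tail by a factor of order $x$. For weighted sums of independent signs this factor can be removed. Building on Eaton \cite{Ea}, Pinelis \cite{Pi} proved $\Pp(X\ge\sigma x)\le c\,\Pp(N\ge x)$ with $c=2e^3/9\approx4.46$. Bentkus and Dzindzalieva \cite{BD} found the optimal value $c\approx3.18$. These proofs rely on independence.

Newman \cite{N75} also showed that the fourth cumulant governs asymptotic normality in his class. Bounds on the Kolmogorov distance in terms of zero-free regions can be found in \cite{MS,EF}.

\paragraph{Results}
Theorem \ref{teo:main} states that \eqref{goal} holds for every Lee--Yang variable. For this whole class we then obtain:
\begin{itemize}
\item the weighted order of \cite{AJ} with $k^2=2\sigma^2$, where the factor $2$ is optimal;
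\item the bound $\Pp(X\ge\sigma x)\le\frac{e^2}2\Pp(N\ge x)$ for all $x$, and a reverse Chernoff inequality;
\item the bound $W_2(X/\sigma,N)^2\le4\big(1-\E X^4/(3\sigma^4)\big)$.
\end{itemize}
Section \ref{sec:multi} treats functions of all the spins by a different method. It is restricted to Ising ferromagnets in zero field.

\section{Imaginary zeros and zero bias control}

\subsection{Real case}

For a Lee--Yang variable with variance $\sigma^2$, we set $k_0^2=\sigma^2$ and $k_\lambda^2=m(\lambda)/\lambda$ for $\lambda>0$. Proposition \ref{prop:had} shows that $0<k_\lambda\le\sigma$ and that $k_\lambda\to\sigma$ as $\lambda\to0$.

\begin{teo}\label{teo:main}
Every Lee--Yang variable $X$ satisfies $X^*\cx X$. More generally, let $\lambda\ge0$ and let $g:\R\to\R$ be continuous with $g''\ge\lambda^2g$ in the sense of distributions. Then
\begin{equation}\label{main}
\sigma^2\,\E g(X^*)\le k_\lambda^2\,\E g(X),
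\end{equation}
where both expectations exist in $(-\infty,+\infty]$.
\end{teo}

Two examples show how tight the statement is. If $X$ is a sum of $n$ independent signs, then $X^*$ is a sum of $n-1$ signs and an independent uniform variable on $[-1,1]$. Hence $\E(X^*-x)_+=\E(X-x)_+$ at every atom $x$ of $X$, for every $n$.

Next, let $\Pp(X=\pm1)=p/2$ and $\Pp(X=0)=1-p$. Then $M(z)=1-p+p\cosh z$, so $X$ is a Lee--Yang variable exactly when $p\ge1/2$. Here $X^*$ is uniform on $[-1,1]$, and the choice $g(t)=|t|$ shows that \eqref{goal} fails for every $p<1/2$. Yet for $1/3\le p<1/2$ all the even moments of $X$ are at most those of $\sigma N$. Thus \eqref{goal} does not follow from Newman's moment bounds.

The theorem rests on the following inequality.

\begin{prop}\label{prop:key}
Let $X$ be a Lee--Yang variable, let $x\ge0$ and put $R=(X-x)_+$. For every $\lambda>0$,
\begin{equation}\label{key}
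\E[X(\cosh\lambda R-1)]\le m(\lambda)\,\E\sinh\lambda R .
\end{equation}
\end{prop}

We construct a function whose even part is the difference of the two sides of \eqref{key}. Positivity of the law prevents this function from vanishing in the right half-plane, as in the Enestr\"om--Kakeya theorem. We then compare it with its reflection, as in the Hermite--Biehler theory.

\begin{proof}[Proof of Proposition \ref{prop:key}]
By continuity we may assume $x>0$. We may also assume that $r=\E R$ is positive, since otherwise both sides vanish. Define the entire functions
\[
A(z)=\E[R(1-e^{-zR})],\qquad B(z)=x\,\E[1-e^{-zR}],
\]
and the meromorphic function $V=A+B+(r+B)\,m/x$. Since $R+x=X$ on $\{R>0\}$,
\begin{equation}\label{V}
V(z)=\E\big[(X+m(z))(1-e^{-zR})\big]+\frac rx\,m(z).
\end{equation}
In the three steps below $\re z>0$, and constants do not depend on $z$.

\smallskip\noindent\emph{Step 1: $V$ has no zero in the right half-plane.}
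If $|w|\le1$, then $|1-w|^2\le2\re(1-w)$. With $w=e^{-zR}$ and the Cauchy--Schwarz inequality, this gives
\[
|A|^2\le r\,\E\big[R|1-e^{-zR}|^2\big]\le2r\re A,\qquad \re B\ge0 .
\]
Consequently
\begin{align*}
\re\big[(A+B)(r+\overline B)\big]&=r\re A+r\re B+\re(A\overline B)+|B|^2\\
&\ge\tfrac12|A|^2+\re(A\overline B)+|B|^2\ \ge\ \tfrac12|A+B|^2 .
\end{align*}
So $Q=(A+B)/(r+B)$ is holomorphic with $\re Q\ge0$. It is bounded, because $|A|\le2r$, $|B|\le2x$ and $|r+B|\ge r$. Put $H=Q+m/x$. By Proposition \ref{prop:had},
\begin{equation}\label{lower}
\re H>0,\qquad V=(r+B)H,\qquad |V|\ge r|H|>0 .
\end{equation}

\smallskip\noindent\emph{Step 2: a bound in the left half-plane.}
We have
\[
1-e^{zR}=e^{-z(x-X)_+}-e^{z(X-x)},\qquad \E\big[(X-m(z))e^{z(X-x)}\big]=0,
\]
the second identity being the definition of $m$. Since $m$ is odd, \eqref{V} yields
\[
V(-z)=\E\big[(X-m(z))\,e^{-z(x-X)_+}\big]-\frac rx\,m(z).
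\]
The remaining exponential has modulus at most one. As $m=x(H-Q)$ and $Q$ is bounded,
\begin{equation}\label{upper}
|V(-z)|\le\E|X|+(1+r/x)|m(z)|\le C\,(1+|H(z)|).
\end{equation}

\smallskip\noindent\emph{Step 3: comparison of the two half-planes.}
The function $\Theta(z)=V(-z)/V(z)$ is meromorphic in the plane. By \eqref{lower} and \eqref{upper}, it is holomorphic in the right half-plane and satisfies $|\Theta|\le C'(1+1/|H|)$ there.

Since $V$ commutes with complex conjugation, $|\Theta(it)|=1$ for all real $t$ outside a discrete set. Hence $\Theta$ has no pole on the imaginary axis, and $|\Theta|=1$ on the whole axis.

For $\varepsilon>0$, let $\Theta_\varepsilon=\Theta/(1+\varepsilon/H)$. Because $\re(1/H)>0$, we have
\[
|1+\varepsilon/H|\ge\max(1,\varepsilon/|H|).
\]
Thus $\Theta_\varepsilon$ is bounded and holomorphic in the right half-plane, and $\limsup|\Theta_\varepsilon|\le1$ at each point of the imaginary axis. The Phragm\'en--Lindel\"of principle gives $|\Theta_\varepsilon|\le1$. Letting $\varepsilon\to0$, we obtain $|V(-z)|\le|V(z)|$.

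\smallskip
Now take $z=\lambda>0$. The numbers $V(\pm\lambda)$ are real, and $V(\lambda)>0$ by \eqref{lower}. Therefore
\[
0\le V(\lambda)+V(-\lambda)=2m(\lambda)\,\E\sinh\lambda R-2\,\E[X(\cosh\lambda R-1)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Let $s_\lambda(t)=\sinh(\lambda t)/\lambda$ for $\lambda>0$, and $s_0(t)=t$. Fix $x\ge0$. For $\lambda>0$, divide \eqref{key} by $\lambda^2$ and apply \eqref{zb} to the left side. This gives
\begin{equation}\label{kernel}
\sigma^2\,\E s_\lambda((X^*-x)_+)\le k_\lambda^2\,\E s_\lambda((X-x)_+).
\end{equation}
The case $\lambda=0$ follows by dominated convergence. By symmetry, \eqref{kernel} also holds with $-X^*$ and $-X$ in place of $X^*$ and $X$.

The distribution $\nu=g''-\lambda^2g$ is a nonnegative Radon measure. Solving this equation for $g$, we find constants $c_1,c_2$ such that
\[
g(t)=c_1\cosh\lambda t+c_2s_\lambda(t)+\int_{[0,\infty)}s_\lambda((t-x)_+)\,\nu(dx)+\int_{(-\infty,0)}s_\lambda((x-t)_+)\,\nu(dx).
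\]
Equality holds in \eqref{main} for $\cosh\lambda t$ by \eqref{zb}, and for $s_\lambda$ by symmetry. The two integrands are nonnegative, so \eqref{kernel} and Tonelli's theorem finish the proof.
\end{proof}

The convex order contains the weighted order of \cite{AJ}.

\begin{cor}\label{cor:weight}
A Lee--Yang variable satisfies $\Pp(X^*>x)\le2\,\Pp(X>x)$ for every real $x$. Hence $X^*\le_{\sigma,\sqrt2\sigma}X$. The factor $2$ cannot be lowered.
\end{cor}

\begin{proof}
For $x<0$ we have $\Pp(X>x)\ge1/2$. For $x\ge0$, let $R=(X-x)_+$, so that $\E[XR]=\sigma^2\Pp(X^*>x)$. We may assume $\E R>0$. On $\{X>x\}$ both $XR$ and $R$ increase with $X$. Chebyshev's association inequality and Theorem \ref{teo:main} give
\[
\E[XR]\,\E R\le\E[XR^2]\,\Pp(X>x)=2\sigma^2\,\E(X^*-x)_+\,\Pp(X>x)\le2\sigma^2\,\E R\ \Pp(X>x).
\]
This proves the tail inequality, and integration over level sets gives the weighted order. Equality holds at $x=0$ for a sum of two independent signs.
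\end{proof}

\subsection{Concentration of Lee--Yang variables}

For $\lambda\ge0$, let $X_\lambda$ have the tilted law $e^{\lambda t}\,\Pp(X\in dt)/M(\lambda)$, whose mean is $m(\lambda)$. For a ferromagnet, tilting amounts to adding an external field.

\begin{teo}\label{teo:tail}
Let $X$ be a Lee--Yang variable, let $\lambda\ge0$ and put $Y=(X_\lambda-m(\lambda))/k_\lambda$. Thus $Y=X/\sigma$ when $\lambda=0$.
\begin{enumerate}
\item The ratio $\E(Y-y)_+^3/\E(N-y)_+^3$ is nonincreasing in $y\in\R$ and is at most $1$.
\item If $\lambda=0$, then $\E f(Y)\le\E f(N)$ for every $f\in C^2(\R)$ with $f''$ convex.
\item The inequality
\begin{equation}\label{tail}
\Pp(Y\ge x)\le\frac{e^2}{2}\,\Pp(N\ge x)
\end{equation}
holds for all real $x$ if $\lambda=0$, and for all $x\ge1.6$ if $\lambda>0$.
\end{enumerate}
\end{teo}

For independent signs, the second statement goes back to Eaton and Pinelis \cite{Ea,Pi}. We do not claim that $e^2/2\approx3.69$ is optimal. By \cite{BD}, it cannot be replaced by a number below $3.17$.

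\begin{proof}
Fix $y\in\R$. Let $f(t)=(t-m(\lambda)-k_\lambda y)_+^2$ and $g(t)=(f(t)e^{\lambda t})'$. Then $g$ is continuous and
\[
g''-\lambda^2g=e^{\lambda t}(f'''+3\lambda f''+2\lambda^2f')\ge0 .
\]
Since $\lambda k_\lambda^2=m(\lambda)$, Theorem \ref{teo:main} and \eqref{zb} give
\[
\E[(X-m(\lambda))f(X)e^{\lambda X}]\le k_\lambda^2\,\E[f'(X)e^{\lambda X}].
\]
In other words, $\E[Y(Y-y)_+^2]\le2\,\E(Y-y)_+$. For the $C^2$ function $F(y)=\E(Y-y)_+^3$, this reads
\[
F''+yF'-3F\ge0 .
\]
If $\psi$ solves $\psi''+y\psi'-3\psi=0$, then $w_\psi=e^{y^2/2}(F'\psi-F\psi')$ has derivative $e^{y^2/2}\psi\,(F''+yF'-3F)$. So $w_\psi$ is nondecreasing on any interval where $\psi\ge0$.

\smallskip\noindent\textit{1.}
The function $\Gamma(y)=\E(N-y)_+^3$ is a positive solution. As $y\to+\infty$, both $e^{y^2/2}\Gamma$ and $e^{y^2/2}\Gamma'$ stay bounded, while $F$ and $F'$ tend to zero. Hence $w_\Gamma\le0$ on $\R$, and $F/\Gamma$ is nonincreasing. Its limit at $-\infty$ is $1$.

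\smallskip\noindent\textit{2.}
By Taylor's formula, $f$ is a cubic polynomial plus a nonnegative mixture of the functions $(t-y)_+^3$ and $(-t-y)_+^3$ with $y\ge0$. The variables $Y$ and $N$ are symmetric and share their first three moments, so the first statement applies.

\smallskip\noindent\textit{3.}
Take the solution $\psi(y)=y^3+3y$. For $y\ge0$,
\[
w_\psi(y)\ge w_\psi(0)=-3F(0)\ge-3\Gamma(0)=-6\varphi(0).
\]
Equivalently,
\[
(y^3+3y)\,\E(Y-y)_+^2+(y^2+1)\,\E(Y-y)_+^3\le2\varphi(y).
\]
Let $x\ge1.6$ and $y=x-2/x$. The left side is at least
\[
\frac4{x^2}\Big(y^3+3y+\frac2x(y^2+1)\Big)\Pp(Y\ge x)=4\Big(x-\frac1x\Big)\Pp(Y\ge x).
\]
With $u=x^{-2}\le0.4$ and $v=(1-u)e^{2u}$, we obtain
\[
\Pp(Y\ge x)\le\frac{\varphi(x-2/x)}{2(x-1/x)}=\frac{e^2}2\cdot\frac{\varphi(x)}{xv}.
\]
Birnbaum's inequality \cite{Bi} states that $\Pp(N\ge x)\ge\varphi(x)/(xv_0)$, where $v_0=(1+\sqrt{1+4u})/2$ is the positive root of $v_0(v_0-1)=u$. It remains to check that $v\ge v_0$. For $u\le0.4$,
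\[
v\ge(1-u)\big(1+2u+2u^2+\tfrac43u^3\big)=1+u-\tfrac23u^3-\tfrac43u^4\ge1+u-\tfrac12u^2 .
\]
Hence $v(v-1)\ge u+u^2\big((1-u/2)^2-\tfrac12\big)\ge u$, as required.

Suppose finally that $\lambda=0$ and $x<1.6$. The log-concave function $x^2\Pp(N\ge x)$ exceeds $0.14>e^{-2}$ at $x=1$ and at $x=1.6$, hence on $[1,1.6]$. On this interval \eqref{tail} follows from $\Pp(Y\ge x)\le1/(2x^2)$. For $0<x\le1$ it follows from $\Pp(Y\ge x)\le1/2$. For $x\le0$ its right side exceeds one.
\end{proof}

Proposition \ref{prop:key} also bounds the tail from below. At the level $x=m(\lambda)$, Chernoff's upper bound is $e^{-\lambda x}M(\lambda)$.

\begin{cor}
Let $X$ be a Lee--Yang variable, let $\lambda>0$ and put $x=m(\lambda)$. Then
\[
\Pp(X>x)\ge\frac{x\,\E|X_\lambda-x|}{4(x^2+2\sigma^2)}\ e^{-\lambda x}M(\lambda).
\]
\end{cor}

For a Gaussian variable, the right side is asymptotic to one half of the left side as $x\to\infty$.

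\begin{proof}
Let $R=(X-x)_+$. Since $m(\lambda)=x$, inequality \eqref{key} can be rearranged as
\[
\E[R\cosh\lambda R]\le\E R+x\,\E[1-e^{-\lambda R}].
\]
Corollary \ref{cor:weight} gives $x\,\E R\le\E[XR]\le2\sigma^2\Pp(X>x)$. So the right side is at most $(x+2\sigma^2/x)\Pp(X>x)$. The left side is at least
\[
\tfrac12\E[Re^{\lambda R}]=\tfrac12e^{-\lambda x}M(\lambda)\,\E(X_\lambda-x)_+=\tfrac14e^{-\lambda x}M(\lambda)\,\E|X_\lambda-x|.\qedhere
\]
\end{proof}

\subsection{Normal approximation}

Applications of zero biasing usually begin by constructing a coupling in which $X-X^*$ is small. Theorem \ref{teo:main} supplies one for every Lee--Yang variable. Its mean square error is given by the Binder cumulant
\[
U=1-\frac{\E X^4}{3\sigma^4}.
\]
Below, $W_2$ is the smallest $L^2$ distance over all couplings of two laws.

\begin{teo}\label{teo:clt}
Let $X$ be a Lee--Yang variable with variance $1$. There is a coupling with $\E[X\mid X^*]=X^*$ and $\E(X-X^*)^2=U$. Moreover,
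\begin{equation}\label{clt}
|\E h(X)-\E h(N)|\le U\,\|h''\|_\infty
\end{equation}
for every $h$ with a Lipschitz derivative, and $W_2(X,N)\le2\sqrt U$.
\end{teo}

The orders are optimal. A normalized sum of $n$ independent signs has $U=2/(3n)$ and lives on a lattice of mesh $2/\sqrt n$. Its $W_2$ distance to $N$ is therefore at least a constant times $\sqrt U$. The proof below shows that a better order in \eqref{clt} would contradict this.

\begin{proof}
By Strassen's theorem \cite{St}, the convex order is equivalent to the existence of a coupling with $\E[X\mid X^*]=X^*$. In such a coupling $\E(X-X^*)^2=1-\E(X^*)^2$, and $\E(X^*)^2=\E X^4/3$ by \eqref{zb}.

For \eqref{clt}, we may assume by approximation that $h$ is smooth with compact support. Let $f$ be the bounded solution of $f'(t)-tf(t)=h(t)-\E h(N)$. Daly \cite{Da} proved that $\|f'''\|_\infty\le2\|h''\|_\infty$. By \eqref{zb},
\[
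\E h(X)-\E h(N)=\E[f'(X)-f'(X^*)].
\]
Expand $f'$ around $X^*$. The linear term has mean zero, and the remainder is at most $\frac12\|f'''\|_\infty(X-X^*)^2$ in absolute value. This proves \eqref{clt}.

The passage to $W_2$ is due to Rio \cite{Ri}, and we recall the argument. Write $X=q(N)$ with $q$ nondecreasing, and let $K=\{t:q(t-)\le t\le q(t+)\}$. The complement of $K$ is the disjoint union of the open sets $\{q(t-)>t\}$ and $\{q(t+)<t\}$. So $q(t)-t$ has constant sign on each of its components, and $K\neq\emptyset$ because $\E X=\E N$. By monotonicity, $q$ maps each component into its closure.

Choose $h$ with $h'(t)=\operatorname{sign}(q(t)-t)\operatorname{dist}(t,K)$. Then $h'$ is $1$-Lipschitz, and $h(q(t))-h(t)\ge(q(t)-t)^2/4$ at every continuity point of $q$. Hence \eqref{clt} gives $\E(X-N)^2\le4U$.
\end{proof}

\subsection{Examples of applications of Theorem \ref{teo:main}}\label{sec:ex}

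\paragraph{Example 1. (Ferromagnets)}
Let $J$ be a symmetric matrix with nonnegative entries and zero diagonal. Let $S\in\{-1,1\}^n$ have the law
\begin{equation}\label{ising}
\Pp(S=s)\propto e^{\mathcal H(s)},\qquad \mathcal H(y)=\sum_{i<j}J_{ij}y_iy_j .
\end{equation}
If the weights $a_i\ge0$ are not all zero, then $X=\sum_ia_iS_i$ is a Lee--Yang variable \cite{LY,N74}. Therefore
\[
\Pp\Big(\sum_ia_iS_i\ge\sigma x\Big)\le\frac{e^2}2\,\Pp(N\ge x),\qquad\sigma^2=\sum_{i,j}a_ia_j\,\E[S_iS_j].
\]
The couplings need not be small, so critical and low temperatures are included. Theorem \ref{teo:clt} turns any bound on the fourth cumulant of $X$ into a bound in $W_2$.

\paragraph{Example 2. (Polynomials with roots on the unit circle)}
Let $T$ be a nonconstant variable on $\{0,\dots,n\}$, and suppose that all nonzero roots of $\E q^T$ have modulus one. The law of $T$ is then symmetric about its mean, and $T-\E T$ is a Lee--Yang variable. Examples include the major index of a uniform standard tableau of given shape and the volume of a uniform plane partition in a box. See \cite{HZ,BS} for many others.

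\paragraph{Example 3. (A Hoeffding statistic)}
Let $a,b\ge1$ and let $\pi$ be a uniform permutation of $\{1,\dots,a+b\}$. The Wilcoxon statistic is $T=\sum_{i\le a}\pi(i)$. Up to a constant and a power of $q$, its generating function is $\prod_{j=1}^a(1-q^{b+j})/(1-q^j)$, so Example 2 applies. Expanding the logarithm of this product gives
\[
\sigma^2=\frac{ab(a+b+1)}{12},\qquad U=\frac25\Big(\frac1a+\frac1b-\frac1{a+b+1}\Big).
\]
Thus, for all sample sizes and in the absence of ties, the exact one-sided $p$-value of the rank-sum test is at most $e^2/2$ times its normal approximation.

\section{Functions of the spins and directional control}\label{sec:multi}

In this section $S$ has the law \eqref{ising}. We put $C_{ij}=\E[S_iS_j]$ and let $Z$ be the centered Gaussian vector with covariance $C$. The joint cumulants of order four are
\[
u_{ijkl}=\E[S_iS_jS_kS_l]-C_{ij}C_{kl}-C_{ik}C_{jl}-C_{il}C_{jk}.
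\]
The directional transform of \cite[Definition 4]{AJ} expresses $\E[S_if(S)]$ through $\partial_if$ alone. This forces $S_i$ to be uncorrelated with the other spins. For correlated spins all partial derivatives must appear, as in the multivariate transform of \cite{GR2}. The natural form of domination is then the first inequality below.

\begin{teo}\label{teo:multi}
Let $S$ be an Ising ferromagnet in zero field, and let $f:\R^n\to\R$.
\begin{enumerate}
\item If $f\in C^3$ and all its third partial derivatives are nonnegative, then for each $i$,
\[
\E[S_if(S)]\le\sum_jC_{ij}\,\E\,\partial_jf(S).
\]
\item If $f\in C^4$ and all its fourth partial derivatives are nonnegative and grow at most exponentially, then $\E f(S)\le\E f(Z)$.
\item If $f\in C^4$ has bounded fourth partial derivatives, then
\[
|\E f(S)-\E f(Z)|\le\frac1{24}\sum_{i,j,k,l}|u_{ijkl}|\,\|\partial_{ijkl}f\|_\infty .
\]
\end{enumerate}
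\end{teo}

The choice $f(y)=y_jy_ky_l$ in the first statement gives Lebowitz's inequality $u_{ijkl}\le0$ \cite{Le}. Newman \cite{N75b} proved the inequality of the first statement for monomials of any degree. Our hypothesis involves only derivatives of order three, which is what leads to the third statement. The constant $1/24$ is attained by monomials of degree four.

The proof combines the random-cluster representation with a version, for $\pm1$ spins, of the integration by parts of Brydges, Fr\"ohlich and Spencer \cite{BFS}. For $\rho\in[0,1]^n$, write $\rho s=(\rho_1s_1,\dots,\rho_ns_n)$ and
\[
[g]_\rho=\sum_{s\in\{-1,1\}^n}g(\rho s)\,e^{\mathcal H(\rho s)} .
\]

\begin{lem}\label{lem:fk}
If $g\in C^2(\R^n)$ and all its second partial derivatives are nonnegative, then $[g]_\rho\le[1]_\rho\,\E g(S)$ for every $\rho\in[0,1]^n$.
\end{lem}

\begin{proof}
We use two standard facts \cite[Chapters 1 and 3]{Gr}. An Ising ferromagnet in zero field is obtained by giving independent signs to the clusters of a random-cluster configuration. The law of this configuration is stochastically increasing in the couplings.

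The ratio $[g]_\rho/[1]_\rho$ is the mean of $g(\rho s)$ in the model with couplings $\rho_i\rho_jJ_{ij}\le J_{ij}$. We may thus couple the clusters of the two models so that the first partition refines the second. Given a partition, the mean of $g$ has the form $\E g(\sum_K\varepsilon_Kv_K)$ with independent signs $\varepsilon_K$. Here $v_K=\rho\mathbf 1_K$ in the first model and $v_K=\mathbf 1_K$ in the second.

Let $y\in\R^n$ and $v,w\in[0,\infty)^n$. The hypothesis on $g$ implies that $g(y+v)+g(y-v)$ is nondecreasing in each coordinate of $v$. It also implies
\[
g(y+v-w)+g(y-v+w)\le g(y+v+w)+g(y-v-w).
\]
By the first property, replacing each $\rho\mathbf 1_K$ by $\mathbf 1_K$ does not decrease the mean. By the second, neither does merging two clusters. These operations lead from the first model to the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:multi}]
\textit{1.} The inequality is an equality for linear $f$. Subtracting a linear function, we may assume $\E\,\partial_jf(S)=0$ for all $j$. Lemma \ref{lem:fk} then gives $[\partial_jf]_\rho\le0$ for all $j$ and $\rho$.

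Put $\theta_i(\rho)=[y_if]_\rho$, and let $\rho^{i,t}$ be $\rho$ with its $i$th coordinate replaced by $t$. Apply the identity $G(a)-G(-a)=\int_0^a(G'(t)+G'(-t))\,dt$ to $fe^{\mathcal H}$ in the $i$th variable. We get
\[
\theta_i(\rho)=\rho_i\int_0^{\rho_i}\Big([\partial_if]_{\rho^{i,t}}+\sum_jJ_{ij}\,\theta_j(\rho^{i,t})\Big)dt\le\sum_jJ_{ij}\int_0^{\rho_i}\theta_j(\rho^{i,t})_+\,dt .
\]
Let $\omega(\tau)$ be the maximum of $\theta_i(\rho)_+$ over all $i$ and all $\rho\in[0,1]^n$ with $\sum_k\rho_k\le\tau$. This function is bounded and nondecreasing. The last display shows that
\[
\omega(\tau)\le\Big(\max_i\sum_jJ_{ij}\Big)\int_0^\tau\omega(t)\,dt .
\]
Gronwall's lemma gives $\omega=0$. Taking $\rho=(1,\dots,1)$, we obtain $\E[S_if(S)]\le0$.

\smallskip\noindent\textit{2.}
Take $Z$ independent of $S$ and let $Y_t=\sqrt t\,S+\sqrt{1-t}\,Z$. For $0<t<1$, Gaussian integration by parts gives
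\[
2\frac d{dt}\E f(Y_t)=\sum_i\Big(\frac1{\sqrt t}\,\E[S_i\,\partial_if(Y_t)]-\sum_jC_{ij}\,\E\,\partial_{ij}f(Y_t)\Big).
\]
Each summand is nonpositive. This follows from the first statement, applied conditionally on $Z$ to $y\mapsto\partial_if(\sqrt t\,y+\sqrt{1-t}\,Z)$.

\smallskip\noindent\textit{3.}
Let $P(y)=\frac1{24}\sum_{i,j,k,l}\|\partial_{ijkl}f\|_\infty\,y_iy_jy_ky_l$. Both $P+f$ and $P-f$ satisfy the hypothesis of the second statement. Therefore
\[
|\E f(S)-\E f(Z)|\le\E P(Z)-\E P(S)=-\frac1{24}\sum_{i,j,k,l}u_{ijkl}\,\|\partial_{ijkl}f\|_\infty .\qedhere
\]
\end{proof}

\end{document}
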